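# Maximum Causal Entropy without Regularity Conditions: The Exact Number of Bellman Recursions

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy of maximum causal entropy is given by a softened Bellman recursion when the feature constraints can be met with full support. We determine its form when that assumption is dropped. With $d$ features, it is obtained from at most $d$ ordinary Bellman recursions, each of which deletes actions, followed by one softened recursion. The state and action spaces are arbitrary, and the features may be unbounded. We also allow $d_t$ feature expectations to be prescribed conditionally on every history at each time $t$. With finitely many actions, $\prod_t(d_t+1)$ recursions then suffice. Both counts are optimal. The resulting policy satisfies a Pythagorean identity and uniquely minimizes worst-case log-loss, even when the maximum entropy is not attained.

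## 1. Introduction

Maximum entropy (Jaynes, 1957) turns prescribed expectations into a probabilistic model. Ziebart, Bagnell & Dey (2010) adapted it to an agent that observes a stochastic environment over time. Their Theorem 1 identifies the feature-matching policy of greatest causal entropy with the solution of a softened Bellman recursion. Its proof uses Slater's condition and assumes full support. Without that assumption the formula fails: it gives every action positive probability, while the constraints may forbid some actions.

Later work treats further constraints (Ziebart et al., 2013) and infinite horizons (Zhou et al., 2018). Schlaginhaufen & Kamgarpour (2026) study the model on Borel spaces, with bounded rewards and a finite base measure. For static problems with finitely many constraints, Csiszár & Matúš (2003; 2012) removed the constraint qualification by passing to a face of the moment set. Their results are the closest precedent for ours. They do not cover stochastic dynamics on infinite spaces, because fixing the dynamics imposes infinitely many constraints. Conditional constraints have been studied for one-period entropy problems (Komunjer & Ragusa, 2016) and, under regularity conditions, for multistage optimization (Marcet & Marimon, 2019; Pennanen & Perkkiö, 2022).

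We show that the forbidden actions can themselves be found by dynamic programming, and we determine the worst-case number of passes. For the problem of Ziebart et al. (2010), it is the number of features. For constraints imposed at every history, the counts at different times multiply: one scalar constraint at each of $T$ times can require $2^T-1$ passes. On the remaining actions, the softened recursion is valid whenever the optimal value is finite.

Several ideas come from earlier work. Deleting actions is a form of facial reduction (Borwein & Wolkowicz, 1981), and our count is analogous to the singularity degree (Sturm, 2000). Feinberg & Piunovskiy (2019) restrict action sets to lower the dimension of a set of performance vectors. Separating history by history, with multipliers that need not be integrable, is a technique from arbitrage theory (Dalang et al., 1990; Rogers, 1994).

## 2. Maximum Causal Entropy

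### 2.1. Preliminaries

States $S_t$ and actions $A_t$, for $0\le t\le T$, take values in arbitrary measurable spaces, and $S_0$ is fixed. The history is $X_t=(S_0,A_0,\dots,A_{t-1},S_t)$, and $X_{T+1}=(X_T,A_T)$ is the whole trajectory. The dynamics are given probability kernels $p_t(ds\mid X_t,A_t)$, with $p_T$ trivial.

Entropy is measured against base kernels $\lambda_t(da\mid X_t)$, such as counting or Lebesgue measure. A *policy* $\pi$ consists of measurable probability densities $\pi_t(a\mid X_t)$ with respect to $\lambda_t$. The base kernels are $\sigma$-finite in the sense that some strictly positive policy exists. Its trajectory law $R$ dominates the law $P^\pi$ of every policy. We write $E_t^\pi$ for expectation when $\pi$ is run from $X_t$, and $D$ for Kullback–Leibler divergence.

For each $t$, the *feature* $F_t$ is a measurable function of the whole trajectory with values in $\mathbb R^{d_t}$, where $d_t\ge0$. Put

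$$B=\sum_t|F_t|,\qquad m_t^\pi=E_t^\pi\Big[B+\sum_{s\ge t}|\log\pi_s|\Big].$$

A policy is *admissible* if $m_0^\pi<\infty$. Over admissible policies we consider the problem

$$\text{maximize }\ H(\pi)=E^\pi\Big[-\sum_t\log\pi_t\Big]\quad\text{subject to}\quad E_t^\pi F_t=0\ \ P^\pi\text{-a.s., for all }t.\tag{1}$$

Here $H$ is the causal entropy (Kramer, 1998). An admissible policy meeting all constraints is *feasible*, and $H^*$ is the supremum in (1). The problem of Ziebart et al. (2010) has a dummy action at time 0, $d_t=0$ for $t\ge1$, and $F_0$ equal to the feature count minus its target.

### 2.2. Menus and Bellman Recursions

The *menu* of an admissible policy $\bar\pi$ consists of the sets $M_t(x)=\{a:\bar\pi_t(a\mid x)>0\}$. A policy $\pi$ *follows* $M$ if it almost surely uses only these actions, that is, if $P^\pi\ll P^{\bar\pi}$. We identify the menus of policies with equivalent laws. Once a menu is fixed, "a.e." refers to $P^{\bar\pi}$.

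*Weights* are measurable functions $\theta_t(X_t)\in\mathbb R^{d_t}$, with no integrability required. Set $U_t=\sum_{s\le t}\theta_s^\top F_s$, with $U_{-1}=0$. The Bellman recursion on $M$ at temperature $\tau\in\{0,1\}$ is

$$V_{T+1}=U_T,\qquad Q_t=\int V_{t+1}\,dp_t,\qquad V_t=\operatorname{smax}_{M_t}Q_t,\tag{2}$$

where

$$\operatorname{smax}_{M_t}Q=\begin{cases}\log\int_{M_t(x)}e^{Q(x,a)}\,\lambda_t(da\mid x),&\tau=1\ \text{(soft)},\\[2pt] \lambda_t\text{-}\operatorname{ess\,sup}_{a\in M_t(x)}Q(x,a),&\tau=0\ \text{(hard)}.\end{cases}$$

The recursion is *proper* if, a.e., the integrals defining the $Q_t$ converge absolutely and the $V_t$ are finite. A proper soft recursion defines the policy

$$\pi_t^*(a\mid x)=\mathbf 1\{a\in M_t(x)\}\,e^{Q_t(x,a)-V_t(x)}.\tag{3}$$

For a density $\pi_t$ vanishing outside $M_t$, Gibbs' inequality (trivial when $\tau=0$) gives

$$\int\pi_t\,(Q-\tau\log\pi_t)\,d\lambda_t\le\operatorname{smax}_{M_t}Q.\tag{4}$$

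We need three standard tools, in forms suited to this generality.

**Lemma 1 (mixtures).**

*(a) Given policies $\pi^1,\pi^2,\dots$ and measurable probabilities $\alpha_n(X_t)$, some policy $\pi$ has the $\alpha$-mixture of their laws from time $t$ on. Wherever $\sum_n\alpha_n(m_t^{\pi^n}-\log\alpha_n)<\infty$, we have $m_t^\pi<\infty$, and the entropy of $\pi$ from time $t$ on is at least the $\alpha$-average of their entropies.*

*(b) Consider the admissible policies that are concentrated on a given measurable set of trajectories and meet the constraints at a given set of times. If this class is nonempty, the law of some member dominates the laws of all members.*

We call the menu of that member the *support* of the class.

*Proof.* (a) Put $\ell_s^n=\prod_{r=t}^s\pi_r^n$ and $\ell_s=\sum_n\alpha_n\ell_s^n$, which is finite outside null sets. Let $\pi_s=\ell_s/\ell_{s-1}$, and use $\pi^1_s$ where $\ell_{s-1}=0$. Draw an index $I$ from $\alpha$ and run $\pi^I$. With posterior probabilities $\beta_{s,n}=\alpha_n\ell_s^n/\ell_s$,

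$$\log\ell_s=\log\ell_s^I+\log\alpha_I-\log\beta_{s,I}.$$

Conditioning reduces entropy, so $0\le E[-\log\beta_{s,I}]\le E[-\log\alpha_I]$. Thus each $\log\ell_s$, and hence each $\log\pi_s$, is integrable. Taking $s=T$ gives the entropy inequality.

(b) Choose members $\pi^n$ that maximize $R\big(\bigcup_n\{dP^{\pi^n}/dR>0\}\big)$, and mix them with $\alpha_n\propto2^{-n}/(1+m_0^{\pi^n})$. The mixture is admissible by (a). It stays in the class, because the constraint at time $t$ says that $E[g(X_t)F_t]=0$ for all bounded measurable $g$. Maximality of the union gives domination. □

**Lemma 2 (measurable choices).** *On any probability space the following hold.*

*(a) A nonempty family of measurable $\mathbb R^k$-valued functions contains a sequence $(z_n)$ that is dense, in the sense that each member lies a.e. in the closure of $\{z_n(x):n\ge1\}$.*

*(b) A countable system of weak linear inequalities in $\mathbb R^k$ with measurable coefficients is solvable on a measurable set, and has a measurable solution there.*

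*(c) For any measurable sequence $(z_n)$ there is a measurable $w$ with $|w|\le1$ and $w^\top z_n\le0$ for all $n$. It can be chosen so that $w=0$ where $0\in\operatorname{ri}\operatorname{conv}\{z_n\}$, and elsewhere $w^\top z_n<0$ for some $n$.*

*Proof.* (a) For each rational open ball $O$, take countably many members whose sets $\{z\in O\}$ have a union of maximal probability.

(b) For the first $j$ inequalities, solvability and the solution of least norm depend semialgebraically on the coefficients. These solutions exist and stay bounded as $j\to\infty$ exactly when the whole system is solvable. They then converge to its solution of least norm.

(c) Let $b_n$ be the projection of $-z_n$ onto the cone $\{w:w^\top z_j\le0\text{ for all }j\}$. It is measurable by (b), and $b_n^\top z_n=-|b_n|^2$. By proper separation, $0\notin\operatorname{ri}\operatorname{conv}\{z_j\}$ exactly when some vector in the cone has negative product with some $z_n$. This happens exactly when some $b_n\ne0$. Normalize the first nonzero $b_n$, or take $w=0$ if there is none. □

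Fix $\bar\pi$ with menu $M$. Let $\mathcal D_t$ consist of the policies $\pi$ whose densities vanish outside $M$ and which satisfy, a.e.,

$$m_s^\pi<\infty\quad(s\ge t),\qquad E_s^\pi F_s=0\quad(s>t).$$

Let $\mathcal D_t^0$ consist of those that also satisfy $E_t^\pi F_t=0$ a.e. Both classes are closed under time-$t$ mixtures with finitely many nonzero $\alpha_n$ at each history. Indeed, from any later history, such a mixture continues either as the posterior mixture or as $\pi^1$. Finally, put

$$J_t^\pi(U)=E_t^\pi\Big[U-\tau\sum_{s\ge t}\log\pi_s\Big].$$

**Lemma 3 (verification).** *Suppose (2) is proper from time $t$ on. For $\pi\in\mathcal D_t$, a.e.,*

$$V_t=J_t^\pi(U_t)+E_t^\pi\sum_{s\ge t}\Delta_s,\qquad \Delta_s=V_s-\int\pi_s(Q_s-\tau\log\pi_s)\,d\lambda_s\ \ge0.\tag{5}$$

*The same holds $P^\pi$-a.s. for any admissible $\pi$ that follows $M$ and has $\theta_s^\top E_s^\pi F_s=0$ a.s. for all $s>t$.*

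*Proof.* Put $g_s=V_s-J_s^\pi(U_s)$ and $g_{T+1}=0$. Argue downward, assuming $g_{s+1}\ge0$. The constraint at time $s+1$, or the terminal condition if $s=T$, gives

$$V_{s+1}=J_{s+1}^\pi(U_s)+g_{s+1}.$$

The first term is integrable under $E_s^\pi$, since the weights in $U_s$ are known at time $s$. The second is nonnegative. Therefore

$$\int\pi_s(Q_s-\tau\log\pi_s)\,d\lambda_s=J_s^\pi(U_s)+E_s^\pi g_{s+1}.$$

By (4), this is at most $V_s<\infty$. Hence $g_s=\Delta_s+E_s^\pi g_{s+1}\ge0$. □

For $\tau=1$, $\Delta_s$ is the divergence of $\pi_s$ from $\pi_s^*$. For $\tau=0$, all the $\Delta_s$ vanish almost surely exactly when $\pi$ is *greedy*, meaning that $Q_s=V_s$ almost surely.

### 2.3. The Form of the Optimal Policy

**Theorem 1.** *Suppose $H^*$ is finite, and let $M^*$ be the support of the feasible policies. There are weights for which the soft recursion on $M^*$ is proper, $V_0=H^*$, and the policy (3) satisfies*

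$$H(\pi)+D(P^\pi\,\|\,P^{\pi^*})=H^*\qquad\text{for every feasible }\pi.\tag{6}$$

*The laws of every maximizing sequence converge to $P^{\pi^*}$ in total variation. A maximizer exists exactly when $\pi^*$ is feasible, and it then has the law of $\pi^*$.*

The proof rests on the next lemma. Its hard case supplies the interiority that Slater's condition would otherwise provide. Define the essential suprema of random variables

$$u_t=\operatorname*{ess\,sup}_{\pi\in\mathcal D_t}J_t^\pi(U_t),\qquad v_t=\operatorname*{ess\,sup}_{\pi\in\mathcal D_t^0}J_t^\pi(U_{t-1}).$$

**Lemma 4.** *Let $\tau\in\{0,1\}$, and let the admissible policy $\bar\pi$, with menu $M$, meet the constraints at all times after $t$.*

*(i) If $\theta_0,\dots,\theta_t$ are given and $u_t<\infty$ a.e., there are $\theta_{t+1},\dots,\theta_T$ for which (2) is proper from time $t$ on and $V_t=u_t$.*

*(ii) Suppose $\bar\pi$ also meets the constraint at time $t$. If $\theta_0,\dots,\theta_{t-1}$ are given and $v_t<\infty$ a.e., there is $\theta_t$ for which $u_t=v_t$.*

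*Proof.* We induct downward on $t$, for both temperatures together, proving (i) before (ii).

**(i)** Let $v=v_{t+1}$, or $v=U_T$ if $t=T$. Since $v\ge J_{t+1}^{\bar\pi}(U_t)$, the integral $Q=\int v\,dp_t$ is defined a.e. in $(-\infty,\infty]$. We claim that

$$u_t=\operatorname{smax}_{M_t}Q.\tag{7}$$

The inequality $\le$ follows from (4) and $\mathcal D_t\subseteq\mathcal D_{t+1}^0$.

For the reverse, choose $\pi^1=\bar\pi,\pi^2,\dots$ in $\mathcal D_{t+1}^0$ with $\sup_jJ_{t+1}^{\pi^j}(U_t)=v$ a.e. At $X_{t+1}$, let $\sigma^n$ switch to the best $\pi^j$ among those with $j\le n$ and $m_{t+1}^{\pi^j}\le m_{t+1}^{\bar\pi}+n$. By monotone convergence,

$$q_n:=\int J_{t+1}^{\sigma^n}(U_t)\,dp_t\ \uparrow\ Q.$$

When $t=T$, take $q_n=U_T$ and $m_{T+1}=B$. For a.e. $x$, the sets

$$G_k(x)=\Big\{a:\ \bar\pi_t(a\mid x)\ge1/k,\ \ \int m_{t+1}^{\bar\pi}\,dp_t\le k\Big\}$$

increase to $M_t(x)$ up to a null set. Each has base measure at most $k$, and $q_n(x,\cdot)$ is bounded on it.

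At time $t$, use the density proportional to $\mathbf 1_{G_k}e^{bq_n}$, or $\bar\pi_t$ if $G_k$ is null. Then continue with $\sigma^n$. This policy lies in $\mathcal D_t$. Where $G_k$ is not null, its value is $\log\int_{G_k}e^{q_n}d\lambda_t$ for $\tau=b=1$. For $\tau=0$, its value tends to $\operatorname{ess\,sup}_{G_k}q_n$ as $b\to\infty$. Letting $n,k\to\infty$ proves (7).

Since $u_t<\infty$, (7) shows that $Q$, and hence $v$, is finite a.e. If $t<T$, parts (ii) and (i) at time $t+1$ supply later weights with $V_{t+1}=v$. Then $Q_t=Q$ and $V_t=u_t$.

**(ii)** Take a dense sequence $(f_n,y_n)$ among the pairs $\big(E_t^\pi F_t,\ J_t^\pi(U_{t-1})\big)$, $\pi\in\mathcal D_t$, arising from policies $\pi^n$. We first show that

$$0\in\operatorname{ri}\operatorname{conv}\{f_n\}\quad\text{a.e.}\tag{8}$$

Let $w$ be given by Lemma 2(c) for $(f_n)$. By density, $w^\top E_t^\pi F_t\le0$ for every $\pi\in\mathcal D_t$, with equality for $\bar\pi$. Apply part (i) at temperature 0 to the weights $(0,\dots,0,w)$. This gives a hard recursion, proper from time $t$ on, with $V_t=0$.

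Lemma 3 applied to $\bar\pi$ shows that $Q_s=V_s$ a.e. for all $s\ge t$. As $\bar\pi$ charges the whole menu, the terms $\Delta_s$ vanish for every member of $\mathcal D_t$. Lemma 3 applied to $\pi^n$ now gives $w^\top f_n=0$ for every $n$. This proves (8).

Return to the given temperature. At a fixed history, define on $\operatorname{conv}\{f_n\}$ the concave function

$$\phi(z)=\sup\Big\{\sum_n\alpha_ny_n:\ \sum_n\alpha_nf_n=z\Big\},$$

where $\alpha$ ranges over finitely supported probability vectors.

We have $\phi(0)\le v_t$ a.e. Otherwise, for some $k$ and on a set of positive probability, a probability vector on $\{1,\dots,k\}$ would satisfy $\sum\alpha_nf_n=0$ and $\sum\alpha_ny_n\ge v_t+1/k$. Choose it measurably, mix accordingly on that set, and use $\bar\pi$ elsewhere. By Lemma 1, this gives a member of $\mathcal D_t^0$ whose value exceeds $v_t$ there, a contradiction.

A concave function that is finite at a relative interior point of its domain has a supergradient there (Rockafellar, 1970, Theorems 7.2 and 23.4). By (8), the system

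$$y_n+\theta_t^\top f_n\le v_t\qquad(n\ge1)$$

is therefore solvable a.e. Choose a measurable solution. Density gives $u_t\le v_t$, and $\mathcal D_t^0\subseteq\mathcal D_t$ gives $u_t\ge v_t$. □

*Proof of Theorem 1.* Let $\bar\pi$ be a feasible policy with menu $M^*$, and let $\tau=1$. Members of $\mathcal D_0^0$ are feasible, so $v_0\le H^*<\infty$. Parts (ii) and (i) of Lemma 4 give a proper soft recursion with $V_0=v_0$.

Every feasible $\pi$ follows $M^*$. Lemma 3 and the chain rule for divergence give $V_0=H(\pi)+D(P^\pi\|P^{\pi^*})$. Hence $V_0\ge H^*$, and (6) follows. The remaining claims follow from (6) and Pinsker's inequality. □

An argument of Topsøe (1979) now extends the prediction guarantee of Ziebart et al. (2010, Theorem 3).

**Theorem 2.** *Suppose $H^*$ is finite, and let $L(\pi,q)=E^\pi[-\sum_t\log q_t]$. Then $L(\pi,\pi^*)=H^*$ for every feasible $\pi$, and every policy $q$ satisfies*

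$$\sup_{\pi\ \mathrm{feasible}}L(\pi,q)\ \ge\ H^*+D(P^{\pi^*}\|P^q).$$

*Thus $\pi^*$ minimizes worst-case log-loss, uniquely up to equality of laws.*

*Proof.* We have $L(\pi,q)=H(\pi)+D(P^\pi\|P^q)$, so the first claim is (6). For the second, pass to the limit along a maximizing sequence and use lower semicontinuity of $D$. □

### 2.4. Finding the Menu by Dynamic Programming

It remains to identify $M^*$. A *round* on a menu $M$ is a proper hard recursion on $M$ with $V_0=0$. Its output is the support of the admissible greedy policies that follow $M$. With finitely many actions and integrable features, this simply keeps the maximizers of each $Q_t$.

Let $\Pi_t(M)$ be the admissible policies that follow $M$ and meet the constraints at all times $s\ge t$. For a round whose weights vanish before $t$, and $\pi\in\Pi_t(M)$, Lemma 3 gives $0=V_0=E^\pi\sum_s\Delta_s$. Hence

$$\text{a round whose weights vanish before }t\text{ retains every member of }\Pi_t(M).\tag{9}$$

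In particular, no round excludes a feasible policy.

**Theorem 3.** *Suppose a feasible policy exists, and one of the following holds.*

*(A) $d_t=0$ for all $t\ge1$.*

*(B) The action spaces are finite, with counting measure, and the features are integrable under the uniform policy.*

*Starting from the support of all admissible policies, the menu $M^*$ is reached in at most*

$$N=\prod_{t=0}^T(d_t+1)-1$$

*rounds. Hence, if $H^*$ is finite, $\pi^*$ is given by at most $N$ rounds and one soft recursion. Under (B), $\pi^*$ attains the maximum.*

*Conversely, if any sequence of rounds from that starting menu, followed by a proper soft recursion, yields a feasible policy, that policy solves (1).*

Under (A), $N=d_0$. The rounds are arranged as in Algorithm 1, called with $t=0$.

**Algorithm 1.** Prune$(M,t)$

```
if t = T+1 then return M
M ← Prune(M, t+1)
repeat d_t times
    choose a separating weight w at time t (Lemma 2(c))
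    extend w to later times (Lemma 4(i), temperature 0)
    M ← output of the resulting round
    M ← Prune(M, t+1)
return M
```

*Proof.* Put $N_t=\prod_{s\ge t}(d_s+1)-1$. We prove the following claim by downward induction: if $\Pi_t(M)\ne\emptyset$, its support is reached from $M$ by at most $N_t$ rounds whose weights vanish before $t$. For $t=T+1$, that support is $M$ itself.

**Step 1: constructing the rounds.** By induction, pass to the support $M^0$ of $\Pi_{t+1}(M)$. Suppose we have reached a menu $M^j$ with $\Pi_t(M^j)=\Pi_t(M)$, and that $M^j$ is the menu of a policy $\bar\pi^j$ meeting the constraints after $t$.

Write $\mathcal D^j$ for the class $\mathcal D_t$ of $\bar\pi^j$. Take a dense sequence among the values $E_t^\pi F_t$, $\pi\in\mathcal D^j$, beginning with the value for $\bar\pi^j$. Let $K^j(x)$ be its closed convex hull, and let $w^j$ be given by Lemma 2(c).

Apply Lemma 4(i) at temperature 0 to the weights $(0,\dots,0,w^j)$. Where $w^j(X_t)=0$, reset all later weights to zero. This leaves $V_t=0$ there and makes every subsequent action in the menu greedy. We have

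$$-E_s^{\bar\pi^j}|F_t|\le V_s\le0$$

for $s=t$, and these bounds propagate backward to $s=0$. So the recursion is proper. Lemma 3, applied to a member of $\Pi_t(M)$, gives $V_0\ge0$. The recursion is therefore a round.

Perform it, and apply the induction hypothesis to its output to obtain $M^{j+1}$. By (9), $\Pi_t(M^{j+1})=\Pi_t(M)$. Moreover, $\Pi_{t+1}(M^{j+1})$ consists exactly of the members of $\Pi_{t+1}(M^j)$ that are greedy for this round.

**Step 2: the sets $K^j$ contain all attainable values.** We claim that

$$\pi\in\Pi_{t+1}(M^j)\quad\Longrightarrow\quad E_t^\pi F_t\in K^j\quad P^\pi\text{-a.s.}\tag{10}$$

Replace $\pi_s$ by $\bar\pi_s^j$ at histories where $\prod_{r<s}\pi_r=0$ or where $\pi_s$ puts mass outside $M_s^j$. At other histories, set $\pi_s=0$ outside $M_s^j$. This does not change the law.

The modified policy lies in $\mathcal D^j$. Where the product vanishes, it continues as $\bar\pi^j$. Where the product is positive, $P^\pi$-null sets of histories are $R$-null. Density now gives (10).

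**Step 3: the dimension falls.** We claim that, $P^{\bar\pi^{j+1}}$-a.s.,

$$K^{j+1}\subseteq K^j\cap(w^j)^\perp,\qquad\text{and}\qquad K^{j+1}=K^j\ \text{ where }w^j=0.\tag{11}$$

Take $\pi\in\mathcal D^{j+1}$. Run $\bar\pi^{j+1}$, switching to $\pi$ at time $t$ if $m_t^\pi\le k$. This policy lies in $\Pi_{t+1}(M^{j+1})\subseteq\Pi_{t+1}(M^j)$. By (10), $E_t^\pi F_t\in K^j$ on the switching set.

This policy is also greedy. Since $V_0=0$ and $V_s\le0$ for $s\le t$, it has $V_t=0$ almost surely. Lemma 3 then gives $(w^j)^\top E_t^\pi F_t=0$ on the switching set. Letting $k\to\infty$, for each of the countably many policies defining $K^{j+1}$, proves the inclusion.

Next take $\pi\in\mathcal D^j$. Run $\bar\pi^{j+1}$, switching to $\pi$ at time $t$ if $w^j=0$ and $m_t^\pi\le k$. This is a greedy member of $\Pi_{t+1}(M^j)$, so it lies in $\Pi_{t+1}(M^{j+1})$. Applying (10) and letting $k\to\infty$ gives $K^j\subseteq K^{j+1}$ where $w^j=0$. This proves (11).

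Whether $w^j$ vanishes depends only on whether $0\in\operatorname{ri}K^j$. So by (11), once $w^j$ vanishes at a surviving history, it remains zero. Where $w^j\ne0$, the linear span of $K^{j+1}$ is strictly smaller than that of $K^j$. After $d_t$ such reductions the set is $\{0\}$. Hence $w^{d_t}=0$ a.e. on $M^{d_t}$.

**Step 4: meeting the constraint at time $t$.** Let $(f_n)$ be the dense sequence defining $K^{d_t}$. Since $0\in\operatorname{ri}\operatorname{conv}\{f_n\}$, for some $k=k(X_t)$ there is a probability vector on $\{1,\dots,k\}$ with

$$\alpha_1\ge1/k,\qquad\sum_n\alpha_nf_n=0.$$

Take the least such $k$, and choose $\alpha$ measurably by Lemma 2(b). Run $\bar\pi^{d_t}$ before time $t$ and the corresponding mixture afterward. This policy meets the constraints at all times $s\ge t$. Its law is equivalent to that of $\bar\pi^{d_t}$, because $\alpha_1>0$.

It is also admissible. Under (B), every policy is admissible, since its entropy is bounded and its law has bounded density with respect to the uniform policy's law. Under (A), either $t=0$ and Lemma 1 applies, or $d_t=0$ and the policy is $\bar\pi^0$.

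Thus $M^{d_t}$ is the support of $\Pi_t(M)$. We used at most $d_t+(d_t+1)N_{t+1}=N_t$ rounds, which completes the induction.

**Step 5: attainment and the converse.** Under (B), $H^*$ is finite. The densities of a maximizing sequence with respect to the uniform policy's law are uniformly bounded, and they converge in probability by Theorem 1. The constraints pass to the limit by dominated convergence, so $\pi^*$ is feasible.

For the converse, (9) shows that every feasible policy follows the final menu. By Lemma 3 its entropy is at most $V_0$, with equality for the policy (3) when that policy is feasible. □

### 2.5. Optimality of the Count

**Theorem 4.** *Let $T\ge1$, let $d_0,\dots,d_{T-1}$ be arbitrary, and let $d_T=0$. There is a problem satisfying (B), with countably many states, Markov dynamics and bounded features, whose solution cannot be obtained from fewer than $N$ rounds followed by a proper soft recursion. This remains true if rounds are not required to have $V_0=0$.*

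The construction adapts the standard embedding of a long path in a tree of small depth (Nešetřil & Ossona de Mendez, 2012).

*Proof.* Assume $N\ge1$. Take a rooted tree with depths $0,\dots,T-1$, in which a node at depth $t<T-1$ has $d_t+1$ children. Give each node at depth $t$ one *slot* for each of the $d_t$ coordinates of $F_t$.

List the slots recursively. The list of a leaf consists of its own slots. The list of any other node concatenates its children's lists, with one of its own slots between each consecutive pair. The root's list $c_1,\dots,c_N$ has length $N$, and any two consecutive slots lie on a common branch. For each $j$, fix a branch containing $c_j$ and, if $j<N$, also $c_{j+1}$.

The environment draws a label

$$(j,n,\sigma)\in\{1,\dots,N\}\times\{1,2,\dots\}\times\{-1,1\},$$

giving every label positive probability. For $t<T$, the state $S_t$ is the node at depth $t$ on the branch of $j$. The state $S_T$ is the label. Each state determines the earlier ones, so the process is Markov.

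The only decision is $A_T\in\{0,1\}$. Action 0 makes all features zero. Action 1 gives value $1/n$ to the coordinate of $c_j$, value $\sigma$ to that of $c_{j+1}$ if $j<N$, and zero to the rest. Weights amount to one number $w(c_i)$ per slot, and the terminal reward is

$$A_T\Big(\frac{w(c_j)}{n}+\sigma\,w(c_{j+1})\Big),\qquad w(c_{N+1}):=0.\tag{12}$$

For $r=1,\dots,N$ in turn, take $w(c_r)=-1$ and all other weights zero. Each choice is a round, and it deletes action 1 at the labels with $j=r$. By (9), the only feasible policy always takes action 0.

Any representation of this policy must retain action 0 everywhere. Each of its hard recursions must therefore make (12) nonpositive wherever action 1 remains. Suppose action 1 remains at all labels with $j\ge r$. Letting $n\to\infty$ with both signs of $\sigma$ forces $w(c_{j+1})=0$ for all $j\ge r$. So action 1 ties with action 0, and survives, at all labels with $j\ge r+1$.

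After fewer than $N$ recursions, action 1 therefore remains at the labels with $j=N$. A proper soft recursion gives it positive probability. □

Taking $T=1$ shows that $d$ rounds can be necessary for $d$ unconditional features. Taking $d_0=\dots=d_{T-1}=1$ gives $2^T-1$.

The alternative "(A) or (B)" cannot be omitted from Theorem 3. Let $A_0\in\{-1,0,1\}$, let $S_1=n$ with probability $2^{-n}$, and let $A_1\in[0,1]$ with Lebesgue base measure. Set

$$F_0=A_0,\qquad F_1=\mathbf 1\{A_0=1\}\,(A_1-e^{-2^n}).$$

A density on $[0,\infty)$ with mean $e^{-2^n}$ has entropy at most $1-2^n$. So no feasible policy uses $A_0=1$, and the constraint on $F_0$ then forces $A_0=0$.

In any round on the full menu, however, $Q_0(-1)=-w_0$ and $Q_0(1)\ge w_0$, with equality only if $w_1F_1=0$ a.e. Thus $V_0=0$ forces the reward to vanish, and nothing is deleted. Theorems 1 and 2 still apply to this example.

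## 3. Applications

### 3.1. Inverse Optimal Control

Consider a Markov decision process with finitely many actions and an arbitrary state space. Let $F_0=\sum_tf(S_t,A_t)-\mu$, where each $f(S_t,A_t)\in\mathbb R^d$ is integrable under the uniform policy. Let $K$ be the set of achievable expected feature counts.

**Corollary 5.** *For every $\mu\in K$, the maximum causal entropy policy exists and is Markov. It is obtained by $k\le d$ runs of value iteration with rewards $w_i^\top f$, each restricted to the maximizers of the previous run, followed by soft value iteration with a reward $\theta^\top f$ on the remaining actions. One can take $k=0$ exactly when $\mu\in\operatorname{ri}K$. With finitely many states, one can take $k\le1$.*

*Proof.* Apply Theorem 3. By induction, each $V_t$ is the reward accumulated before time $t$ plus a function of $(t,S_t)$. The menus and the policy are therefore Markov.

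If $\mu\in\operatorname{ri}K$, Step 4 of that proof shows that $M^*$ is the full menu. Conversely, if $k=0$, the solution has full support, and (8) gives $\mu\in\operatorname{ri}K$.

With finitely many states, $K$ is a polytope. The face containing $\mu$ in its relative interior is exposed by a single vector $w$. After the round with weight $w$, Step 4 applies. □

The case $k=0$ is the formula of Ziebart et al. (2010). Continuous control with quadratic features falls under (A), with no assumption of linear dynamics or Gaussian noise.

### 3.2. Diagnosis with Context-Specific Constraints

In a partially observed system, take $S_t$ to be the observation, and replace each bounded feature by its posterior mean given all observations and actions. That posterior does not depend on the policy, so the problem has the form (1).

Suppose a diagnostic policy with finitely many actions must match $d_0$ statistics over the whole population, and $d_1$ further statistics for each initial observation. These may be uncountably many scalar constraints. Theorem 3 nevertheless describes the solution by at most $(d_0+1)(d_1+1)$ recursions, whatever the horizon and the observation space.

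### 3.3. Approximate Feature Matching

Ziebart et al. (2010) suggest allowing small constraint violations when full support fails. With unbounded features, this can change the optimal value by a fixed amount, through the kind of duality gap studied by Csiszár & Matúš (2012).

Take one decision with actions $-1,0,1,2,\dots$ and features

$$F_0(0)=(0,0),\qquad F_0(-1)=(0,1),\qquad F_0(n)=(1,-n)\quad(n\ge1).$$

The rounds with weights $(-1,0)$ and $(0,-1)$ leave only action 0, so $H^*=0$. Now put probability $1/2$ on action $-1$, probability $1/(2n)$ on action $n$, and the rest on action 0. The feature mean is $(1/(2n),0)$, and the entropy is at least $\log2$. Every positive tolerance therefore raises the optimal value by at least $\log2$, whereas the two rounds recover the exact solution.

## 4. Conclusion and Future Work

The softened Bellman form of the maximum causal entropy policy needs no constraint qualification once the forbidden actions are removed. For unconditional constraints, or for finitely many actions and integrable features, $\prod_t(d_t+1)-1$ ordinary Bellman recursions remove them, and this bound cannot be lowered in general.

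The count measures the length of the representation and does not bound the cost of finding its weights. That cost, conditional inequality constraints, and infinite horizons are natural next questions.
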